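\documentclass[a4paper, 12pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}

\newtheorem{thm}{Theorem}

\begin{document}

\title{Higher derivatives of the reciprocal of Fisher information for log-concave densities: arbitrary signs in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{center}\small
\parbox{0.85\textwidth}{
\textbf{Abstract.} Toscani proved that the reciprocal of the Fisher information of a log-concave random vector in $\R^n$ is concave along the heat flow. We show that no further derivative has a sign valid in all dimensions. For every $M$, the derivatives of orders $3,\dots,M$ can have any prescribed signs if $n$ is large enough, and those of orders $4,\dots,M$ as soon as $n\ge2$. In contrast, the third derivative is nonnegative for log-concave vectors with independent components. We also show that the Blachman--Stam type inequality, known for the first two derivatives of the entropy of log-concave vectors, fails at every higher order in every dimension $n\ge2$.
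}
\end{center}

\medskip

\section{Introduction}

For a random vector $X$ in $\R^n$ with a smooth positive density $f$, we write
\[
H(X)=-\int_{\R^n} f\log f\,dx,\qquad I(X)=\int_{\R^n}\frac{|\nabla f|^2}{f}\,dx,\qquad \tilde I(X)=\frac n{I(X)}
\]
for the entropy, the Fisher information and its normalized reciprocal. Let $Z_t$ be an independent centered Gaussian vector with covariance $t\,\Id$ and density $z_t$. Differentiation along the heat flow generates the functionals
\begin{equation}\label{Im}
I_m(X+Z_t)=(-1)^{m-1}\frac{d^{m-1}}{dt^{m-1}}I(X+Z_t)=2(-1)^{m-1}\frac{d^m}{dt^m}H(X+Z_t).
\end{equation}
Their values at $t=0$ are denoted by $I_m(X)$, and we set $J=I_2$, $K=I_3$, $L=I_4$. Since $I_m(Z_t)=(m-1)!\,n/t^m$, each power $I_m^{-1/m}$ is linear in the variance on the vectors $Z_t$, as is the entropy power $e^{2H/n}$.

The first members of this sequence satisfy two kinds of sharp inequalities. The first kind concerns sums of independent vectors. The analogue of Shannon's entropy power inequality,
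\begin{equation}\label{stam}
I_m(X+Y)^{-1/m}\ge I_m(X)^{-1/m}+I_m(Y)^{-1/m},
\end{equation}
is the Blachman--Stam inequality \cite{Bla,Sta} when $m=1$. For $m=2$ it was proved by Toscani \cite{Tos1}, for log-concave $X$ and $Y$. The second kind concerns the dependence on $t$. Costa \cite{Cos} proved that the entropy power of $X+Z_t$ is concave (see also \cite{Vil}), and Toscani \cite{Tos2} proved that, for log-concave $X$ in any dimension,
\begin{equation}\label{conc}
\frac{d^2}{dt^2}\tilde I(X+Z_t)\le0,\qquad\text{that is,}\qquad IK\ge 2J^2 .
\end{equation}
He deduced that the entropy power then has a nonnegative third derivative. The analogy between $\tilde I$, $J^{-1/2}$ and the entropy power, which guides \cite{Tos2}, thus raises three questions for log-concave vectors. Does $\tilde I$ have a nonnegative third derivative? Is $J^{-1/2}$ concave? Does \eqref{stam} hold for $m\ge3$?

We show that the first two questions have a positive answer on the line, and more generally for log-concave vectors with independent components. For these vectors
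\begin{equation}\label{line}
\frac{d^3}{dt^3}\tilde I(X+Z_t)\ge0,\qquad JL\ge\frac32K^2 .
\end{equation}
Our main result is that both inequalities are false for log-concave vectors of high dimension. The best dimension-free constant in the second one is
\begin{equation}\label{inf}
\inf\frac{JL}{K^2}=1 .
\end{equation}
Hence $J$ is log-convex along the heat flow, but no negative power of $J$ is concave in all dimensions. As for $\tilde I$, its derivatives of orders $3,\dots,M$ can have \emph{any prescribed signs}, once $n$ is large in terms of $M$. For the orders $4,\dots,M$, dimension two suffices. In this sense \eqref{conc} is the last sign condition that log-concavity imposes on $\tilde I$.

The third question has a negative answer for every $m\ge3$ and $n\ge2$. We find a log-concave $X$ and an independent Gaussian $Y$ with
\begin{equation}\label{incr}
I_m(X+Y)>I_m(X)>0 .
\end{equation}
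Thus \eqref{stam} fails even if its last term is deleted.

The closest earlier results concern the conjecture that $I_m\ge0$ for all $m$, which originates with McKean \cite{McK} and with Cheng and Geng \cite{CG}. For log-concave vectors it holds when $m\le5$, by \cite{ZAG} on the line and by \cite{Wan} in all dimensions. Gu and Sellke \cite{GS} disproved the conjecture, and showed that it fails for a log-concave density at some unspecified order. Zou, Fan, Gao and Wang \cite{ZFGW2} gave explicit log-concave counterexamples for all sufficiently large $m$. The reciprocal of a positive function with completely monotone derivative is completely monotone, so these examples imply that the derivatives of $\tilde I$ cannot always alternate in sign. They do not identify the order at which the alternation stops. Without log-concavity, $I$ is log-convex on the line \cite{LNW}, but not in the plane \cite{ZFGW1}.

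Our planar examples are Gaussian densities with a small trigonometric modulation, a device also used in \cite{ZFGW1,ZFGW2}. To violate \eqref{line} we use a different idea. We exhibit log-concave functions on the line which formally violate the second inequality in \eqref{line}, but have infinite mass. We then show that the numbers $I_2,I_3,\dots$ attached to such a function can be approximated, up to a common factor, by those of log-concave probability densities in high dimension. These densities are Gaussians cut off softly by a random polytope. The scaling of the polytope is the one used by Nazarov \cite{Naz} for the Gaussian perimeter of convex sets.

Section \ref{sec2} collects the formulas for $I_m$. Section \ref{sec3} proves \eqref{line} and the lower bound in \eqref{inf}. The high-dimensional construction is in Section \ref{sec4}, and Section \ref{sec5} treats the signs of the derivatives of $\tilde I$. Section \ref{sec6} proves \eqref{incr}.

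\section{The derivatives of Fisher information}\label{sec2}

We call $X$ \emph{regular} if its density is $f=e^{-V}$, where $V$ is smooth, $\nabla^2V\ge a\,\Id$ for some $a>0$, and each derivative of $V$ of order at least two is bounded. Regular vectors are log-concave, and all our counterexamples will be regular.

We first justify the computations below. Let $X$ be regular, and let $Y$ be an independent centered Gaussian vector, possibly degenerate, whose covariance ranges in a bounded set. The density $g(x)=\E f(x-Y)$ of $X+Y$ decays exponentially, and $-\log g\le C(1+|x|^2)$ by Jensen's inequality. Since $f$ is bounded, for small $c>0$
\[
\E\big[e^{c|Y|^2}\,\big|\,X+Y=x\big]\le C/g(x).
\]
The conditional moments of $Y$ therefore grow at most polynomially in $x$. Now $\nabla^kg/g$ is the conditional expectation of $(\nabla^kf/f)(x-Y)$. Hence $\log g$ and its derivatives grow at most polynomially, uniformly in the covariance. By the heat equation, the same holds for derivatives with respect to the covariance. We may thus differentiate under the integral and integrate by parts, up to and including $t=0$.

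For a general log-concave density and $Y=Z_t$, the same argument works locally uniformly in $t>0$. In that case the lower bound on $g$ comes from the kernel $z_t$, and $\nabla^kg/g$ is the conditional expectation of the polynomial $(\nabla^kz_t/z_t)(Z_t)$. Recall also that $X+Z_t$ is again log-concave.

For independent $X,Y$ and $r>0$, definition \eqref{Im} gives
\begin{equation}\label{add}
I_m\big((X,Y)\big)=I_m(X)+I_m(Y),\qquad I_m(rX)=r^{-2m}I_m(X).
\end{equation}

We need a description of $I_m$ that does not depend on the dimension. It is a form of Ledoux's calculus of iterated gradients \cite{Led}, and we include the short derivation. Let $e^{-V}$ now be the density of $X+Z_t$, so that $\partial_tV=\frac12\Delta V-\frac12|\nabla V|^2$. Put
\[
\av F=\int_{\R^n}Fe^{-V}dx,\qquad \cL=\Delta-\nabla V\cdot\nabla,\qquad D=\tfrac12\Delta-\nabla V\cdot\nabla-\partial_t .
\]
Since $\av{\cL F}=0$, the heat equation gives $-\frac d{dt}\av F=\av{DF}$. For a nonempty list $S$ of indices, let $V_S$ be the corresponding partial derivative. Then
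\begin{equation}\label{rules}
\begin{aligned}
D(F_1F_2)&=F_1\,DF_2+F_2\,DF_1+\nabla F_1\cdot\nabla F_2,\\
DV_S&=\frac12\sum_{S'}\nabla V_{S'}\cdot\nabla V_{S\setminus S'},
\end{aligned}
\end{equation}
where $S'$ runs over the nonempty proper sublists of $S$. Starting from $I=\av{\Delta V}$, we obtain
\begin{equation}\label{Pm}
I_m=\av{P_m[V]},\qquad P_2[V]=|\nabla^2V|^2,\qquad P_{m+1}[V]=DP_m[V].
\end{equation}
Here the squared norm of a tensor is the sum of the squares of its entries.

A multigraph encodes a product of derivatives of $V$: a vertex of degree $k$ stands for $\nabla^kV$, and an edge for a summed index. By \eqref{rules}, $D$ either joins two distinct vertices by a new edge, or splits a vertex into two adjacent vertices, each of which keeps at least one old edge. Induction gives the following property.

\begin{itemize}
\item[(P)] For $m\ge2$, $P_m[V]$ is a finite linear combination, independent of $n$, of connected loopless multigraphs with $m$ edges and all degrees at least two. The only term with two vertices is $|\nabla^mV|^2$, with coefficient one.
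\end{itemize}

To write the first cases, set
\[
A=\nabla^2V,\qquad T=\av{|\nabla^3V|^2},\qquad Q=\Big\langle\sum_{i,j,k,l}V_{kl}V_{ijk}V_{ijl}\Big\rangle .
\]
The rules \eqref{rules} give $\av{D|\nabla^3V|^2}=\av{|\nabla^4V|^2}+6Q$ and $\av{D\tr A^3}=3\av{\tr A^4}+3Q$. Hence
\begin{equation}\label{JKL}
\begin{gathered}
J=\av{\tr A^2},\qquad K=T+2\av{\tr A^3},\\
L=\av{|\nabla^4V|^2}+12\,Q+6\av{\tr A^4}.
\end{gathered}
\end{equation}
In the log-concave case $A\ge0$, so $Q\ge0$ and $J,K,L>0$.

\section{The concavity properties of the functional $J$}\label{sec3}

Let $X$ be log-concave, and evaluate all functionals at $X+Z_t$ with $t>0$. Let $\cL$ act on $A$ entry by entry. Integration by parts and Bochner's formula give
\[
\av{\tr(A\,\cL A)}=-T,\quad \av{\tr(A^2\cL A)}=-2Q,\quad \av{|\cL A|^2}=\av{|\nabla^4V|^2}+Q .
\]
Comparing with \eqref{JKL}, we find for every real $c$
\[
L-2cK+c^2J=\av{|\cL A+cA-2A^2|^2}+3Q+2\av{\tr A^4}\ge0 .
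\]
Therefore $JL\ge K^2$ in every dimension.

For $n=1$ we claim the stronger inequality
\begin{equation}\label{six}
L-6cK+6c^2J\ge0\qquad\text{for all }c>0 .
\end{equation}
The proof uses a sum of squares, in the manner of \cite{CG,ZAG}. By the scaling in \eqref{add} we may take $c=1$. Write $p=V'$, fix $\eta>0$, and set
\[
u=A'',\quad w=pA',\quad y=A(1-A),\quad v=p^2(1-A),\quad s=\frac{A'^2}{A+\eta}.
\]
Now $T=\av{A'^2}$ and $Q=\av{AA'^2}$, and \eqref{JKL} becomes
\begin{equation}\label{target}
L-6K+6J=\av{u^2+6y^2}+12Q-6T .
\end{equation}
Apply the identity $\av{F'}=\av{pF}$ to the four functions $pA'^2$, $yA'$, $p^3(1-A)^2$ and $A'^3/(A+\eta)$. This yields
\begin{equation}\label{four}
\begin{aligned}
\av{w^2-2uw}&=Q, &\qquad \av{y(u-w)}&=2Q-T,\\
\av{v^2+2vw-3yv}&=0, & \av{s^2+ws-3us}&=0 .
\end{aligned}
\end{equation}
Consider the nonnegative function
\begin{multline*}
\Sigma=\Big(u+2y-\frac{w+s}2\Big)^2+\frac{(s-w)^2}{12}+\frac{(v+w-3y)^2}6+\frac{y^2}2\\
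+AA'^2+\frac A2\big(A'-p(1-A)\big)^2 .
\end{multline*}
Its last two terms add up to $\frac32AA'^2-yw+\frac12yv$. Expanding the others, we get
\begin{multline*}
\Sigma=u^2+6y^2+\frac32AA'^2-2ys+4y(u-w)+\frac12(w^2-2uw)\\
+\frac16(v^2+2vw-3yv)+\frac13(s^2+ws-3us).
\end{multline*}
By \eqref{four},
\[
\av\Sigma=\av{u^2+6y^2}+10Q-4T-2\av{ys}.
\]
Since $A\ge0$, the derivative $A'$ vanishes wherever $A$ does. Dominated convergence then gives $\av{ys}\to T-Q$ as $\eta\to0$. Thus $\av\Sigma$ converges to \eqref{target}, and \eqref{six} follows.

Inequality \eqref{six} is linear in $J,K,L$, so by \eqref{add} it extends to vectors with independent components. The choice $c=K/(2J)$ gives $JL\ge\frac32K^2$. The choice $c=J/I$ gives the sign of
\[
\frac{d^3}{dt^3}\tilde I(X+Z_t)=\frac n{I^2}\Big(L-6\,\frac JI\,K+6\,\frac{J^2}{I^2}\,J\Big).
\]
Finally, for $\alpha>0$,
\begin{equation}\label{power}
\frac{d^2}{dt^2}J^{-\alpha}=-\alpha J^{-\alpha-2}\big(JL-(1+\alpha)K^2\big).
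\end{equation}
We have obtained the following result.

\begin{thm}\label{th1}
Let $X$ have a log-concave density in $\R^n$. Then $JL\ge K^2$ at $X+Z_t$ for all $t>0$, that is, $J(X+Z_t)$ is log-convex in $t$. If moreover the components of $X$ are independent, in particular if $n=1$, then for $t>0$
\[
\frac{d^2}{dt^2}\frac1{\sqrt{J(X+Z_t)}}\le0,\qquad \frac{d^3}{dt^3}\tilde I(X+Z_t)\ge0 .
\]
\end{thm}

The last two inequalities are equalities for isotropic Gaussian vectors.

\section{A construction in high dimension}\label{sec4}

For $M\ge2$, let $\cC_M\subset\R^{M-1}$ be the closure of the set of vectors
\[
c\,\big(I_2(X),\dots,I_M(X)\big),\qquad c>0,\quad X\text{ regular, of any dimension}.
\]
By additivity \eqref{add} and rational approximation of the coefficients, $\cC_M$ is a closed convex cone. In particular, it contains the expectation of every integrable random vector with values in $\cC_M$.

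Fix $\lambda>0$ and a smooth convex function $\phi\not\equiv0$ on $\R$ which vanishes on $(-\infty,s_0]$ and is affine on $[s_1,\infty)$. Using the one-dimensional polynomials $P_m$, define
\[
\cI_m=\int_{s_0}^{s_1}P_m[\phi](s)\,e^{-\phi(s)-\lambda s}\,ds,\qquad m\ge2 .
\]
These are the values that \eqref{Pm} formally assigns to the log-concave function $e^{-\phi(s)-\lambda s}$, which is not integrable at $-\infty$. We shall prove that nevertheless
\begin{equation}\label{transfer}
(\cI_2,\dots,\cI_M)\in\cC_M .
\end{equation}

We use one standard fact on Poisson processes (see \cite{LP} for background). Let the process have finite intensity $\mu$, let $g\ge0$, and let $U$ be the sum of $g$ over its points. Then $\E e^{-U}=\exp\big(-\int(1-e^{-g})\,d\mu\big)$. Moreover, under the probability weighted by $e^{-U}/\E e^{-U}$, the process is Poisson with intensity $e^{-g}\mu$.

\medskip\noindent\emph{The random potential.}
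Fix $0<\beta<1$, take $n$ large, and put $a=\beta/\sqrt n$. Consider a Poisson process of points $(\theta,b)\in\R^n\times\R$ with intensity
\[
e^{-\lambda^2/(2a)}\,z_{1/n}(\theta)\,e^{\lambda b}\,d\theta\,db .
\]
For each real $r$, almost surely only finitely many points have $b\le r$. Define
\[
U^r(x)=\sum_{(\theta,b):\ b\le r}\phi(\theta\cdot x-b),\qquad V^r(x)=\frac a2|x|^2+U^r(x).
\]
The probability density proportional to $e^{-V^r}$ is regular. By \eqref{Pm}, almost surely
\begin{equation}\label{trunc}
\Big(\int_{\R^n}P_m[V^r]\,e^{-U^r}z_{1/a}\,dx\Big)_{2\le m\le M}\in\cC_M .
\end{equation}

For a fixed $x$, put $s=\theta\cdot x-b$. Completing the square in $\theta$ shows that the points $(\theta,s)$ form a Poisson process with intensity
\begin{equation}\label{int}
\rho(x)\,z_{1/n}\Big(\theta-\frac{\lambda x}n\Big)e^{-\lambda s}\,d\theta\,ds,\qquad
\rho(x)=\exp\Big(\frac{\lambda^2|x|^2}{2n}-\frac{\lambda^2}{2a}\Big).
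\end{equation}
Only finitely many of them have $s\ge s_0$. Hence $U^r(x)$ and $P_m[V^r](x)$ are almost surely constant for large $r$. Call the final values $U(x)$ and $P_m(x)$.

The graphs in (P) have at most $m$ vertices, each of degree at most $m$. Therefore, for all $r$,
\[
|P_m[V^r](x)|\le C_n\Big(1+\sum_{(\theta,s):\ s\ge s_0}(1+|\theta|)^m\Big)^m .
\]
By \eqref{int}, the right-hand side has expectation at most $C_n'(1+\rho(x))^m(1+|x|)^{m^2}$. This is integrable against $z_{1/a}$ once $na=\beta\sqrt n>M\lambda^2$. Since $U^r\ge0$, we may take expectations in \eqref{trunc} and let $r\to\infty$ by dominated convergence. We obtain
\begin{equation}\label{W}
(W_2,\dots,W_M)\in\cC_M,\qquad W_m=\int_{\R^n}\E\big[P_m(x)e^{-U(x)}\big]z_{1/a}(x)\,dx .
\end{equation}

\medskip\noindent\emph{The expectation at a fixed point.}
Let
\[
\kappa=\int_{s_0}^\infty\big(1-e^{-\phi(s)}\big)e^{-\lambda s}ds\in(0,\infty).
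\]
Apply the fact recalled above to the points with $s\ge s_0$. It gives
\begin{equation}\label{tilt}
\E\big[P_m(x)e^{-U(x)}\big]=e^{-\kappa\rho(x)}\,\E_xP_m(x),
\end{equation}
where under $\E_x$ the intensity \eqref{int} is multiplied by $e^{-\phi(s)}$.

Let $(\theta_k,s_k)$, $1\le k\le\nu$, be the points with $s_0\le s\le s_1$. Under $\E_x$, the number $\nu$ is Poisson with mean at most $C\rho(x)$. From here to \eqref{error}, constants depend only on $M,\lambda,\phi$. Given $\nu$ and the $s_k$, the $\theta_k$ are independent Gaussian vectors with mean $\lambda x/n$ and covariance $\Id/n$. Under this conditional law they are nearly orthonormal:
\begin{equation}\label{orth}
\|\theta_k\cdot\theta_l-\delta_{kl}\|_{L^M}\le C\eta(x),\qquad \eta(x)=\frac1{\sqrt n}+\frac{|x|^2}{n^2}.
\end{equation}
The tensors which enter $P_m(x)$ are
\[
a\,\Id+\sum_{k=1}^\nu\phi''(s_k)\,\theta_k^{\otimes2}
\qquad\text{and}\qquad
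\sum_{k=1}^\nu\phi^{(j)}(s_k)\,\theta_k^{\otimes j},\quad j\ge3 .
\]
Expand each graph in (P) by choosing one summand at each vertex. This gives at most $(1+\nu)^m$ terms, of four types.

\begin{enumerate}
\item Every vertex receives $a\,\Id$. The graph is then a cycle, and the term equals $na^m$. This is $\beta^2$ for $m=2$, and at most $\eta$ for $m\ge3$.
\item Some vertices, but not all, receive $a\,\Id$. As the graph is connected, no trace of the identity appears. The term is the product of $a\le\eta$, a bounded factor, and at most $m$ inner products $\theta_k\cdot\theta_l$.
\item No vertex receives $a\,\Id$, and at least two different indices $k$ are used. The term is a bounded factor times $m$ inner products. By connectedness, one of these has $k\ne l$.
\item All vertices receive the same index $k$. Summed over the graphs with their coefficients, these terms give $P_m[\phi](s_k)\,|\theta_k|^{2m}$.
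\end{enumerate}

By \eqref{orth} and H\"older's inequality, a term of the second or third type has conditional $L^1$ norm at most $C\eta(1+\eta)^m$. The same bound holds for $|\theta_k|^{2m}-1$. Moreover,
\[
\E_x(1+\nu)^m\le C(1+\rho)^m,\qquad \E_x\sum_{k=1}^\nu P_m[\phi](s_k)=\rho\,\cI_m .
\]
Consequently
\begin{equation}\label{error}
\big|\E_xP_m(x)-\rho\,\cI_m-\beta^2\delta_{m2}\big|\le C(1+\rho)^m\,\eta\,(1+\eta)^m .
\end{equation}

\medskip\noindent\emph{The limits $n\to\infty$ and $\beta\to0$.}
Let $x$ have density $z_{1/a}$, so that $\zeta=a|x|^2$ is chi-squared with $n$ degrees of freedom. Then
\[
\eta=\frac1{\sqrt n}+\frac{\zeta}{\beta n^{3/2}},\qquad \log\rho=\frac{\lambda^2}{2\beta}\,\frac{\zeta-n}{\sqrt n}.
\]
Let $n\to\infty$ with $\beta$ fixed. All moments of $\eta$ tend to zero. By the central limit theorem, $\rho$ converges in law to $\rho_\beta=\exp\big(\lambda^2G/(\sqrt2\,\beta)\big)$, where $G$ is standard normal. The functions $\rho^je^{-\kappa\rho}$, $j\ge0$, are bounded and continuous on $[0,\infty)$. Hence \eqref{W}, \eqref{tilt} and \eqref{error} give
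\[
\E\big[\rho_\beta e^{-\kappa\rho_\beta}\big]\,(\cI_2,\dots,\cI_M)+\beta^2\,\E\big[e^{-\kappa\rho_\beta}\big]\,(1,0,\dots,0)\in\cC_M .
\]
The second coefficient is at most $\beta^2$. Restricting to the event $|G|\le\beta$ shows that the first is at least $c\beta$, with $c>0$ independent of $\beta$. Divide by the first coefficient and let $\beta\to0$. This proves \eqref{transfer}.

\medskip\noindent\emph{The choice of $\phi$.}
Given $\gamma>0$, take $\lambda=2\sqrt\gamma$. Let $\chi\ge0$ be smooth and compactly supported, with $\int\chi^2=1$. For $\eps,\ell>0$, let $\phi$ vanish near $-\infty$ and satisfy
\[
\phi''(s)=\eps\,e^{\lambda s/2}\chi(s/\ell).
\]
By (P), as $\eps\to0$ with $\ell$ fixed,
\[
\begin{aligned}
\cI_m&=\int_\R\phi^{(m)}(s)^2e^{-\lambda s}ds+O(\eps^3)\\
&=\eps^2\ell\int_\R\Big[\Big(\sqrt\gamma+\frac1\ell\frac d{ds}\Big)^{m-2}\chi(s)\Big]^2ds+O(\eps^3).
\end{aligned}
\]
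Divide by $\eps^2\ell$, let $\eps\to0$, and then let $\ell\to\infty$. The limit is $\gamma^{m-2}$. Together with Theorem \ref{th1} and \eqref{power}, this proves the following.

\begin{thm}\label{th2}
For every $M\ge2$ and $\gamma>0$, the vector $(1,\gamma,\dots,\gamma^{M-2})$ belongs to $\cC_M$. In particular, over regular log-concave vectors of all dimensions,
\[
\inf\frac{J(X)L(X)}{K(X)^2}=1 .
\]
For every $\alpha>0$ there is a regular $X$, in a dimension depending on $\alpha$, for which $J(X+Z_t)^{-\alpha}$ is not concave in $t$.
\end{thm}

The closed convex cone generated by the vectors $(1,\gamma,\gamma^2)$ is the set of nonnegative triples with $K^2\le JL$. By Theorems \ref{th1} and \ref{th2}, this set is exactly $\cC_4$. We thus know all homogeneous linear inequalities between $J$, $K$ and $L$ that hold for regular vectors in every dimension.

\section{The signs of the higher derivatives}\label{sec5}

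Fix $M\ge3$ and signs $\sigma_3,\dots,\sigma_M\in\{-1,1\}$. We look for a regular $X$ such that the $m$-th derivative of $\tilde I(X+Z_t)$ has the sign $\sigma_m$. Consider the polynomials
\[
q_m(\gamma)=\gamma^{m-1}-2m\gamma^{m-2}+m(m-1)\gamma^{m-3},\qquad 3\le m\le M .
\]
They have different degrees, and
\[
\int_0^\infty q_m(\gamma)\,\gamma e^{-\gamma}d\gamma=m!-2\,m!+m!=0 .
\]
So no nontrivial linear combination of them is nonnegative on $(0,\infty)$. The convex cone generated by the vectors $(q_3(\gamma),\dots,q_M(\gamma))$, $\gamma>0$, therefore lies in no half-space, and must be all of $\R^{M-2}$. Hence there are finitely many distinct $\gamma_j>0$ and weights $w_j>0$ with
\begin{equation}\label{weights}
\sum_jw_j\,q_m(\gamma_j)=(-1)^{m-1}\sigma_m,\qquad 3\le m\le M .
\end{equation}

We take $X=(Y,G)$, where $Y$ is regular and $G$ is an independent standard Gaussian vector in $\R^k$. With $\iota(t)=I(Y+Z_t)$,
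\begin{equation}\label{recip}
\frac1{I(X+Z_t)}=\frac{1+t}k\Big(1+\frac{(1+t)\,\iota(t)}k\Big)^{-1}.
\end{equation}
For fixed $Y$, $m\ge3$ and $k\to\infty$, this gives
\begin{equation}\label{bigk}
(-1)^{m-1}\frac{d^m}{dt^m}\frac1{I(X+Z_t)}\Big|_{t=0}=\frac{\Lambda_m(Y)}{k^2}+O(k^{-3}),
\end{equation}
where
\[
\Lambda_m=I_{m+1}-2mI_m+m(m-1)I_{m-1}.
\]
By Theorem \ref{th2}, the vector $\sum_jw_j(1,\gamma_j,\dots,\gamma_j^{M-1})$ belongs to $\cC_{M+1}$. On this vector the linear forms $\Lambda_m$ take the values \eqref{weights}. Strict inequalities persist under approximation, so there is a regular $Y$ with $(-1)^{m-1}\sigma_m\Lambda_m(Y)>0$ for $3\le m\le M$. By \eqref{bigk}, the derivatives at $t=0$ have the required signs for all large $k$.

\medskip\noindent\emph{Modulated Gaussian densities.}
For the orders $m\ge4$ we can take $Y$ one-dimensional. We derive the necessary expansion in a form that will also serve in Section \ref{sec6}.

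Fix a positive definite matrix $B$ and finitely many real numbers $c_j$. Let $\xi_j$ be vectors which converge, as $\eps\to0$, to limits $\xi_j^0$ such that all the vectors $\pm\xi_j^0$ are distinct. For small $\eps>0$, let $Y_\eps$ have density proportional to
\begin{equation}\label{mod}
e^{-\eps\,x\cdot Bx/2}\Big(1+\eps\sum_jc_j\cos(\xi_j\cdot x)\Big).
\end{equation}
For a unit vector $e$, let $I^e(f)=\int(\partial_ef)^2/f$ be the Fisher information in the direction $e$. Put $R_t=(\Id+\eps tB)^{-1}$, and let $\delta$ be the largest of the $C^M[0,1]$ norms of the functions $t\mapsto e\cdot R_t\xi_j$. We claim that, in $C^M[0,1]$,
\begin{equation}\label{exp}
I^e(Y_\eps+Z_t)=\eps\,e\cdot BR_te+\frac{\eps^2}2\sum_jc_j^2\,(e\cdot R_t\xi_j)^2\exp(-t|\xi_j|^2)+O(\eps^3\delta^2).
\end{equation}

Indeed, let $Y'$ be centered Gaussian with inverse covariance $\eps B$. The density $g_t$ of $Y'+Z_t$ has inverse covariance $\eps BR_t$. Given $Y'+Z_t=x$, the vector $Y'$ is Gaussian with mean $R_tx$ and covariance $tR_t$. So the density of $Y_\eps+Z_t$ is $C_\eps\,g_t(x)\,u_t(R_tx)$, where
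\[
u_t(y)=1+\eps\sum_jc_j\exp\Big(-\frac t2\,\xi_j\cdot R_t\xi_j\Big)\cos(\xi_j\cdot y)
\]
and $C_\eps-1$ is exponentially small in $1/\eps$ (compare \cite[Lemma 3]{ZFGW2}). From $I^e(f)=-\int f\,\partial_e^2\log f$ we get, with $v=R_te$,
\[
I^e(Y_\eps+Z_t)=\eps\,e\cdot BR_te+C_\eps\int\Big(\frac{(\partial_vu_t)^2}{u_t}-\partial_v^2u_t\Big)h_t\,dy .
\]
Here $h_t$ is the centered Gaussian density with inverse covariance $\eps B+\eps^2tB^2$. Rescaling $y$ by $\sqrt\eps$ shows that its $t$-derivatives are bounded in $L^1$, uniformly in $\eps$. Replacing the denominator $u_t$ by $1$ therefore costs $O(\eps^3\delta^2)$ in $C^M[0,1]$.

What remains is the integral against $h_t$ of a trigonometric polynomial with coefficients $O(\eps\delta^2)$. Its nonzero frequencies stay away from the origin, so they contribute $\delta^2$ times an exponentially small quantity, together with their $t$-derivatives. Its constant term is the second term of \eqref{exp}, with $\xi_j\cdot R_t\xi_j=|\xi_j|^2+O(\eps)$ in the exponent. This proves \eqref{exp}.

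Now take $Y=Y_\eps$ on the line, with $\xi_j=\sqrt{\gamma_j}$, $c_j=\sqrt{2w_j}/\gamma_j$ and $B>\sum_jc_j\gamma_j$. Uniformly in $x$,
\[
V''(x)=\eps\Big(B+\sum_jc_j\gamma_j\cos(\xi_jx)\Big)+O(\eps^2),
\]
so $Y$ is regular for small $\eps$. By \eqref{exp},
\[
\iota(t)=\eps B-\eps^2B^2t+\eps^2\sum_j\frac{w_j}{\gamma_j}e^{-\gamma_jt}+O(\eps^3).
\]
Insert this in \eqref{recip}, with any fixed $k\ge1$. Up to a polynomial of degree three in $t$, the result is
\[
-\frac{\eps^2}{k^2}(1+t)^2\sum_j\frac{w_j}{\gamma_j}e^{-\gamma_jt}+O(\eps^3).
\]
The $m$-th derivative of $(1+t)^2e^{-\gamma t}$ at $t=0$ is $(-1)^m\gamma\,q_m(\gamma)$. By \eqref{weights}, for $4\le m\le M$ the $m$-th derivative of $1/I(X+Z_t)$ at $t=0$ equals $\sigma_m\eps^2/k^2+O(\eps^3)$.

In both constructions the signs persist for small $t>0$. Since $\tilde I(rX+Z_t)=r^2\tilde I(X+Z_{t/r^2})$, a dilation extends them to $0\le t\le1$. This establishes our main result.

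\begin{thm}\label{th3}
Let $M\ge3$ and $\sigma_3,\dots,\sigma_M\in\{-1,1\}$. There is $n_0(M)$ such that, for every $n\ge n_0(M)$, some regular log-concave vector $X$ in $\R^n$ satisfies
\[
\sigma_m\,\frac{d^m}{dt^m}\tilde I(X+Z_t)>0,\qquad 3\le m\le M,\quad 0\le t\le1 .
\]
If these inequalities are required only for $4\le m\le M$, such a vector exists for every $n\ge2$, and can be chosen with independent components.
\end{thm}

\section{Blachman--Stam type inequalities}\label{sec6}

Fix $m\ge3$. We show that $I_m$ can increase when Gaussian noise is added mainly in one direction. Let $X$ be regular, let $e$ be a unit vector, and let $G_s$ be an independent centered Gaussian vector with covariance $s(e\otimes e+\tau\,\Id)$, where $\tau>0$. De Bruijn's identity gives
\[
2\,\partial_sH(X+Z_t+G_s)\big|_{s=0}=I^e(X+Z_t)+\tau I(X+Z_t).
\]
By Section \ref{sec2}, derivatives in $s$ and $t$ can be exchanged. Hence
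\begin{equation}\label{mixed}
\frac d{ds}I_m(X+G_s)\Big|_{s=0}=\Theta_m(X)-\tau I_{m+1}(X),
\end{equation}
where
\[
\Theta_m(X)=(-1)^{m-1}\frac{d^m}{dt^m}I^e(X+Z_t)\Big|_{t=0}.
\]
It is enough to find a regular $X$ with $\Theta_m(X)>0$ and $I_m(X)>0$.

We start from the density \eqref{mod} in the plane, with
\[
B=\begin{pmatrix}3&1\\1&3\end{pmatrix},\quad e=(0,1),\quad
\xi_j=\Big(j,-\frac{\eps m}j\Big),\quad c_j=\frac2{j^2}\Big(1-\frac jN\Big),
\]
for $1\le j<N$. The eigenvalues of $B$ are $2$ and $4$. In $C^m[0,1]$,
\[
e\cdot R_t\xi_j=-\frac\eps j\,(m+j^2t)+O(\eps^2).
\]
Thus $\delta=O(\eps)$, and \eqref{exp} reads
\[
I^e(Y_\eps+Z_t)=\eps\,e\cdot BR_te+\frac{\eps^4}2\sum_j\frac{c_j^2}{j^2}(m+j^2t)^2\exp(-j^2t)+O(\eps^5).
\]
The $m$-th derivative of $(m+t)^2\exp(-t)$ at $t=0$ is $(-1)^{m-1}m$. Therefore
\[
\Theta_m(Y_\eps)=\frac m2\,\eps^4\sum_jc_j^2j^{2m-2}-m!\,\eps^{m+1}\,e\cdot B^{m+1}e+O(\eps^5).
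\]
Since $m\ge3$, the sum is at least $4\sum_j(1-j/N)^2$, which tends to infinity with $N$. Fix $N$ so that the sum exceeds $m!\,4^{m+1}$. Then $\Theta_m(Y_\eps)\ge\eps^4$ for small $\eps$. Adding \eqref{exp} over the two coordinate directions, we also find
\[
I_m(Y_\eps)=\frac{\eps^2}2\sum_jc_j^2j^{2m}+O(\eps^3).
\]

It remains to obtain log-concavity. Positivity of the Fej\'er kernel means that $\sum_jj^2c_j\cos(jx_1)\ge-1$. Hence there is $r_0>0$ such that
\[
\sum_jj^2c_j\cos\Big(jx_1-\frac{mr}j\Big)\ge-\frac32\qquad\text{for all }x_1\in\R,\ |r|\le r_0 .
\]
Let $\chi:\R\to[0,1]$ be smooth, supported in $[-r_0,r_0]$, and equal to $1$ on $[-r_0/2,r_0/2]$. Define $X$ by multiplying the trigonometric sum in \eqref{mod} by $\chi(\eps x_2)$. Its potential satisfies, uniformly in $x$,
\[
\nabla^2V=\eps B+\eps\,\chi(\eps x_2)\sum_jj^2c_j\cos(\xi_j\cdot x)\begin{pmatrix}1&0\\0&0\end{pmatrix}+O(\eps^2).
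\]
Thus $\nabla^2V\ge\frac\eps4\,\Id$ for small $\eps$, and $X$ is regular.

By the heat equation, $\Theta_m$ and $I_m$ are integrals, against the density, of polynomials in the derivatives of its potential. For both $X$ and $Y_\eps$, these polynomials are bounded by $C(1+|x|)^C$ uniformly in $\eps$. The two unnormalized densities agree on the strip $|x_2|\le r_0/(2\eps)$, while their Gaussian factor has variance of order $1/\eps$. So the cutoff changes the normalization, $\Theta_m$ and $I_m$ by amounts exponentially small in $1/\eps$. It follows that $\Theta_m(X)>0$ and $I_m(X)>0$ for small $\eps$.

Appending independent standard Gaussian coordinates leaves $\Theta_m$ unchanged and increases $I_m$. Choosing first $\tau$ and then $s$ small in \eqref{mixed}, we arrive at the following statement.

\begin{thm}\label{th4}
For every $m\ge3$ and $n\ge2$ there are a regular log-concave vector $X$ and an independent nondegenerate Gaussian vector $Y$ in $\R^n$ such that
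\[
I_m(X+Y)>I_m(X)>0 .
\]
In particular, in these dimensions \eqref{stam} fails for log-concave vectors at every order $m\ge3$.
\end{thm}

\section{Conclusions}

For log-concave vectors of unrestricted dimension, the derivatives of $\tilde I(X+Z_t)$ have a fixed sign exactly up to order two, the order reached in \cite{Tos2}. For log-concave vectors with $n\ge2$ independent components, they have a fixed sign exactly up to order three. The same distinction appears for $J$: the best constant in $JL\ge cK^2$ is $3/2$ for independent components and $1$ in general. Finally, for $n\ge2$ the convolution inequalities \eqref{stam} for log-concave vectors end with the case $m=2$ of \cite{Tos1}.

Our argument gives no explicit value for the least dimension in which \eqref{line} fails. On the line, it leaves open the sign of the fourth derivative of $\tilde I$ and the validity of \eqref{stam} for $m=3$.

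\end{document}
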